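# Empirical Bayes Two-Action Problems When Only the P-Values Are Known

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Johns and Van Ryzin [7] obtained convergence rates for empirical Bayes tests in a continuous exponential family. Their loss is linear either in the natural parameter (Case I) or in its exponential (Case II). Their procedures, like the later ones known to us, are built from the function $h$ that specifies the family. We ask whether the family has to be known.

Suppose that the present problem and each past problem is reported only by its one-sided P-value. Then neither the family nor the prior is identifiable. Nevertheless, in Case I a simple rule attains the Bayes risk in the limit for every prior with a finite mean: *draw a histogram of the past P-values, and use the position of its lowest bar, slightly shifted, as the significance level.*

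Section 2 defines this rule and a refinement of it, and Section 3 collects lemmas. In Section 4, Theorem 1 shows that both rules are asymptotically optimal in every continuous exponential family when the prior has a finite mean. Theorem 2 shows that, among losses given by a fixed function of the natural parameter, only that of Case I admits such a rule. In particular, Case II does not.

The main results are in Section 5. Theorem 3 bounds the regret by $CbBn^{-1/3}$ for every family and every prior. Here $b$ is the slope of the loss, $B$ is the supremum of the density at the boundary between the hypotheses, and $C$ is an absolute constant. Theorem 4 assumes that the Bayes rule has an interior critical point and that either $B$ or the prior mean is finite. If $h$ has smoothness $r$ near that point, the refined rule, which does not depend on $r$, has regret
$$O\big((\log n/n)^{(2r+2)/(2r+5)}\big).$$
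If $h$ is analytic there, the regret is $O(n^{-1}(\log n)^{4+\varepsilon})$.

Section 6 gives lower bounds. The uniform rate $n^{-1/3}$ cannot be improved in the negative exponential family, even when the family is known. No rule based on P-values improves the exponent $(2r+2)/(2r+5)$, and rules that adapt to $r$ must pay the logarithm. Section 7 treats the two examples of [7].

For known $h$ with $r\ge2$ continuous derivatives, Theorem 3 of [7] gives, under integrability conditions, exponents below $2(r-1)/(2r+1)$. Our exponent is that limit with $r+2$ in place of $r$. Later work with known $h$ includes van Houwelingen [16] and Karunamuni [8]. Liang [12] obtained the rate $n^{-1}(\log n)^{3/2}$ for a normal mean with critical point in a known compact interval, and Li and Gupta [11] came within a power of $\log n$ of $n^{-1}$ in general families. Chen et al. [3] study the compound normal problem. Soloff, Xiang and Fithian [14] obtain regret rates from P-values, but for classification loss in a two-groups model. Our starting identity (4) is a form of Tweedie's formula, which Efron [5] has related to the slope of the local false discovery rate. We have not seen it used to dispense with the family.

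We now fix the model. Let $h$ be positive and measurable on an open interval $I$, and let
$$f_\lambda(x)=e^{-\lambda x}\beta(\lambda)h(x),\qquad x\in I, \tag{1}$$
where $\lambda$ ranges over the natural parameter space. For a point $c$ of that space we test $H_1:\lambda\le c$ against $H_2:\lambda>c$. A wrong decision costs $b|\lambda-c|$ and a right one costs nothing.

A *model* is a pair $(h,G)$, where $G$ is the prior distribution of $\Lambda$. We exclude the point mass at $c$, for which all rules have risk zero. Put
$$f(x)=\int f_\lambda(x)\,dG(\lambda),\qquad \alpha(x)=\int(\lambda-c)f_\lambda(x)\,dG(\lambda),\qquad B=\sup_x f_c(x).$$
The Bayes rule $\delta_G$ accepts $H_1$ when $\alpha(x)\le0$. If the Bayes risk $r^*(G)$ is finite, a rule accepting $H_1$ with probability $\delta(x)$ satisfies
$$r(\delta,G)-r^*(G)=b\int|\alpha(x)|\,|\delta(x)-\delta_G(x)|\,dx. \tag{2}$$
The letter $C$ denotes positive constants, which may depend on the model unless they are called absolute.

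**2. The empirical Bayes approach where both $h$ and $G$ are unknown.** Let $F_c$ be the distribution function of $f_c$ and $Q$ its inverse. The P-value of the uniformly most powerful test of $H_1$ is $U=F_c(X)$.

A *P-value procedure* accepts $H_1$ with probability $\delta_n(u)=\delta_n(U_1,\dots,U_n;u)$. Here $u$ is the present P-value and $U_1,\dots,U_n$ come from independent past observations with density $f$. The same situation arises when the measured variable has a known distribution at $\lambda=c$, but $X$ is an unknown increasing function of it. The *regret* is $\rho_n=r_n-r^*(G)$, where $r_n$ is the expected risk. Thus we compete with a statistician who knows both $h$ and $G$.

Consider
$$R(x)=\frac{f(x)}{f_c(x)}=\int e^{-(\lambda-c)x}\,d\mu(\lambda),\qquad d\mu=\frac{\beta(\lambda)}{\beta(c)}\,dG. \tag{3}$$
This convex function is finite almost everywhere on $I$, hence everywhere on $I$. Being a Laplace transform, it is analytic there, with $R''>0$ and
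$$\alpha(x)=-f_c(x)R'(x). \tag{4}$$
Conversely, a positive density $f_c$ and a transform $R$ of a positive measure $\mu$ determine a model whenever $\int Rf_c=1$: take $h=e^{cx}f_c$ and $dG=d\mu/\beta$.

Put $g=R\circ Q$ and $s=R'\circ Q$. Then $g$ is the density of $U$, and $s$ is continuous and strictly increasing. Let $t_0$ be the zero of $s$, with $t_0=0$ if $s>0$ throughout and $t_0=1$ if $s<0$ throughout. By (4), the Bayes rule is the test of level $t_0$. Also $g$ is strictly decreasing on $(0,t_0)$ and strictly increasing on $(t_0,1)$. Hence *the Bayes significance level is the antimode of the P-value density*, whatever the family.

By (2),
$$\rho_n=b\,E\int_0^1|s(u)|\,\big|\delta_n(u)-1\{u\ge t_0\}\big|\,du. \tag{5}$$
In particular, a test whose level $\hat t$ is computed from the past has
$$\rho_n=b\,ED(\hat t),\qquad D(t)=\int_{t_0}^t s(u)\,du. \tag{6}$$
The function $D$ is convex and nonnegative. Reversing the signs of $x$ and $\lambda-c$ replaces $u$ by $1-u$, so we shall often argue only to the right of $t_0$.

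*The histogram level $t_n$.* Let $n\ge2$, and let $k$ be the least even integer with $k\ge\max(8,n^{1/3})$. Divide $[0,1]$ into $k$ equal cells, numbered from the left. Let $J$ be the cell containing the fewest of $U_1,\dots,U_n$, ties being broken uniformly at random. Define
$$t_n=\frac{J+1}{k}\quad\text{if }J\le k/2,\qquad t_n=\frac{J-2}{k}\quad\text{if }J>k/2. \tag{7}$$
This is an analogue of Chernoff's estimate of a mode [4]. The shift toward $1/2$ is there because $D$ may be very steep near $0$ and $1$.

*The refined level $t_n^*$.* Form a second histogram with $m=\lceil n^{1/5}\rceil$ equal closed cells and relative frequencies $\hat p_1,\dots,\hat p_m$. Put $\eta=n^{-1/2}\log n$. Call cell $i$ *low* if $4\le i\le m-3$ and
$$\max(\hat p_{i-3},\hat p_{i+3})^{1/2}\le\min_l\hat p_l^{1/2}+4\eta. \tag{8}$$
Call the multiples of $1/n$ *grid points*, and let $T_n$ be the set of grid points in low cells.

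Fix a smooth, rapidly decreasing kernel $K$ with $\int K=1$ and $\int z^jK(z)\,dz=0$ for all $j\ge1$. We require that, for every $\varepsilon>0$,
$$\kappa_\nu:=\sup_z(1+|z|)^{\nu+2}|K'(z)|\le(C_\varepsilon\nu^{1+\varepsilon})^\nu,\qquad \nu\ge1. \tag{9}$$
Ingham's construction [6] provides one. Let $\omega_j=1/(j\log^2(j+1))$ and $A=1+\sum_{j\ge1}\omega_j$. Take the Fourier transform $\hat K$ to be the indicator of $[-A,A]$ convolved with the uniform distributions on all the intervals $[-\omega_j,\omega_j]$. Then $\hat K$ has compact support, equals $1$ on $[-1,1]$, and satisfies $|\hat K^{(l)}|\le(\omega_1\cdots\omega_l)^{-1}$. Fourier inversion gives (9).

Let $W_n$ be the set of bandwidths $w=2^{-j}$ in $[n^{-1/5},1]$, and put
$$g'_{n,w}(t)=\frac1{nw^2}\sum_{i=1}^nK'\Big(\frac{t-U_i}{w}\Big),\qquad \tau(w)=20\|K'\|_2\Big(\frac{\log n}{nw^3}\Big)^{1/2}. \tag{10}$$
For $t\in T_n$, let $\hat w(t)$ be the largest $w\in W_n$ such that $|g'_{n,v}(t)|\le\tau(v)$ for all $v\in W_n$ with $v\le w$. Put $\hat w(t)=0$ if there is none. Define $t_n^*$ to be the smallest maximizer of $\hat w$ on $T_n$, and put $t_n^*=t_n$ if $T_n$ is empty. Comparing bandwidths in this way follows Lepskii [10]; Klemelä [9] applied his method to modes.

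**3. Some lemmas.** The first lemma bounds the regret by the excess height of the P-value density.

LEMMA 1. *We have $D\le\int_0^1|s|\le E|\Lambda-c|$. If $B<\infty$, then $r^*(G)\le2bB$ and, for $t_0<u<v<1$,*
$$D(v)-D(u)\le B\{g(v)-g(u)\},\qquad D(v)\le Bg(v)\le B/(1-v). \tag{11}$$

PROOF. The first claim holds because $\int|s|=\int|\alpha|$. Next,
$$D(v)-D(u)=\int_{Q(u)}^{Q(v)}R'f_c\,dx\le B\{g(v)-g(u)\}.$$
Letting $u\downarrow t_0$ gives $D(v)\le Bg(v)$, and $(1-v)g(v)\le\int_v^1g\le1$.

Finally, consider the test of level $1/2$. If $\lambda>c$, then $f_\lambda/f_c$ is decreasing, so it is at most $2$ at $Q(1/2)$. The error probability is therefore at most $2B\int_0^\infty e^{-(\lambda-c)y}dy=2B/(\lambda-c)$. The case $\lambda<c$ is symmetric. ∎

The next lemma concerns selection of the least probable multinomial cell, a problem studied in [1]. Its exponential factor is the usual Chernoff bound. The factor $1/M$ is what keeps logarithms out of Theorem 3.

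LEMMA 2. *Let $(N_1,\dots,N_k)$ be multinomial with $n$ trials and positive probabilities $p_1,\dots,p_k$. Let $J$ be chosen uniformly among the indices of the smallest counts. Suppose that $p_i\le q\le p_j$ for all $i$ in a set $S$ of $M\ge1$ indices not containing $j$. Then*
$$\Pr\{J=j\}\le M^{-1}\exp\{-n(p_j^{1/2}-q^{1/2})^2\}.$$

PROOF. Put $z=q/p_j\le1$ and $N_*=\min_lN_l$. For $i\in S$, interchanging the $i$th and $j$th counts in the multinomial sum gives
$$\Pr\{J=j\}=E\big[1\{J=i\}(p_i/p_j)^{N_j-N_i}\big]\le E\big[1\{J=i\}z^{N_j-N_*}\big].$$
Summing over $S$ gives $M\Pr\{J=j\}\le Ez^{N_j-N_*}$. Now fix $i\in S$. Since $N_j-N_*\ge\max(0,N_j-N_i)\ge(N_j-N_i)/2$,
$$Ez^{N_j-N_*}\le\{1+p_j(z^{1/2}-1)+p_i(z^{-1/2}-1)\}^n\le\{1-(p_j^{1/2}-q^{1/2})^2\}^n.\qquad∎$$

When $0<t_0<1$, we call $x_0=Q(t_0)$ the *critical point*. If $h$ is continuous near $x_0$, then $Q$ has a positive continuous derivative near $t_0$. Since $R'(x_0)=0<R''(x_0)$, we then have, near $t_0$,
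$$|s(u)|\asymp|u-t_0|,\qquad g(u)-g(t_0)\asymp D(u)\asymp(u-t_0)^2. \tag{12}$$

LEMMA 3. *Put $e_n=n^{-2/5}\log n$. There are an absolute constant $C$ and an event $E_n$ of probability at least $1-Cn^{-2}$ on which the following hold.*

(a) *Every $t\in T_n$ with $t>t_0$ satisfies $g(t+2/m)-g(t_0+2/m)\le Ce_n$. The symmetric statement holds for $t<t_0$.*

(b) *Suppose that $0<t_0<1$, $h$ is continuous near $x_0$, and $n$ is large. Then $T_n$ contains a grid point nearest to $t_0$, and $\max_{t\in T_n}|t-t_0|\le C'e_n^{1/2}$, where $C'$ depends on the model.*

PROOF. Let $p_l$ be the probabilities of the $m$ cells, and let $p_*=\min_lp_l\le1/m$. Let $E_n$ be the event that $|\hat p_l^{1/2}-p_l^{1/2}|\le\eta$ for all $l$. Okamoto's inequality [13] for a binomial proportion states that
$$\Pr\{|\hat p^{1/2}-p^{1/2}|\ge\eta\}\le2e^{-n\eta^2}.$$
It gives the required probability.

On $E_n$, a low cell $i$ has $p_{i+3}^{1/2}\le p_*^{1/2}+6\eta$. Hence
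$$m(p_{i+3}-p_*)\le12\eta m^{1/2}+36m\eta^2\le Ce_n.$$
If $t>t_0$ lies in cell $i$, then cell $i+3$ lies to the right of $t+2/m$, so $mp_{i+3}\ge g(t+2/m)$. The interval $[t_0,t_0+2/m]$ contains a whole cell, so $mp_*\le g(t_0+2/m)$. This proves (a).

In case (b), part (a) and (12) give $g(t)-g(t_0)=O(e_n)$ on $T_n$. By (12) and the monotonicity of $g$ on each side of $t_0$, this implies $|t-t_0|=O(e_n^{1/2})$. If cell $i$ contains a grid point nearest to $t_0$, then $mp_{i\pm3}\le g(t_0)+O(m^{-2})$, while $mp_*\ge g(t_0)>0$. Thus $p_{i\pm3}^{1/2}-p_*^{1/2}=O(m^{-5/2})\le2\eta$ for large $n$, and the cell is low on $E_n$. ∎

For $r>0$, a function is *of class $C^r$* if it has $l=\lceil r\rceil-1$ derivatives and the last is Hölder continuous with exponent $r-l$. For integer $r$, a continuous $r$th derivative suffices locally. The norm $\|\cdot\|_r$ is the sum of the Hölder constant and the supremum norms of the derivatives of orders $0,\dots,l$.

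If $h$ is of class $C^r$, then $g$ is in general only of class $C^{r+1}$. The next lemma shows that $g$ gains a further order of smoothness at its antimode.

LEMMA 4. *Let $0<t_0<1$. If $h$ is of class $C^r$ near $x_0$, put $\nu=r+2$. If $h$ is analytic near $x_0$, let $\nu\ge3$ be any integer. There are a polynomial $P$ and constants $a,C>0$ such that*
$$|v|/C\le|P'(v)|\le C|v|\qquad\text{for }|v|\le a, \tag{13}$$
$$|Eg'_{n,w}(t)-P'(t-t_0)|\le C\kappa_\nu w^{-1}(w/a)^\nu\qquad\text{for }|t-t_0|\le w. \tag{14}$$
*In the analytic case, $a$ and $C$ do not depend on $\nu$.*

PROOF. Extend $g$ by zero outside $(0,1)$. We first find $P$ satisfying (13) and
$$|g(t_0+v)-P(v)|\le C(|v|/a)^\nu+g(t_0+v)1\{|v|>a\}\qquad\text{for all real }v. \tag{15}$$

In the first case, $F_c$ is locally of class $C^{r+1}$ with positive derivative, and so is $Q$. Therefore
$$Q(t_0+v)=x_0+P_0(v)+O(|v|^{r+1}),$$
where $P_0$ is a polynomial with $P_0(0)=0<P_0'(0)$. Because $R'(x_0)=0$, we have $R'=O(|v|)$ between $x_0+P_0(v)$ and $Q(t_0+v)$. Hence
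$$g(t_0+v)=R(x_0+P_0(v))+O(|v|^{r+2}).$$
The first term on the right is analytic in $v$. Let $P$ be its Taylor polynomial of degree $\lceil r\rceil+1$, the largest integer below $\nu$. Then $P'(0)=0<P''(0)$, and (13) and (15) follow.

In the analytic case, $g(t_0+v)=\sum_j c_jv^j$ near $v=0$, with $c_1=0<c_2$ and $|c_j|\le C(2a)^{-j}$ for all small $a$. Take $P=\sum_{j<\nu}c_jv^j$. Summing geometric series, separately for $|v|\le a$ and $|v|>a$, gives (15). Also $P'(v)=2c_2v+O(v^2)$ uniformly in $\nu$, which gives (13) when $a$ is small.

The moment conditions on $K$ imply
$$Eg'_{n,w}(t)-P'(t-t_0)=w^{-1}\int K'(z)\{g(t_0+v)-P(v)\}\,dz,\qquad v=t-t_0-wz.$$
Here $|v|\le w(1+|z|)$. The first term of (15) therefore contributes at most $2C\kappa_\nu w^{-1}(w/a)^\nu$. For the second, use $1\{|v|>a\}\le(|v|/a)^{\nu+1}$ and $\int g(t-wz)\,dz=1/w$. It contributes at most $a^{-1}\kappa_\nu w^{-1}(w/a)^\nu$. ∎

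The last lemma is a version of the constrained risk inequality of Brown and Low [2]. Subscripts $0$ and $1$ on $g$ and $s$ refer to two models.

LEMMA 5. *Suppose that $s_0\ge\sigma$ and $s_1\le-\sigma$ on an interval $A\subset(0,1)$. Let $0<\Delta\le b\sigma|A|$ and $\chi^2=\int(g_1-g_0)^2/g_0$. The regrets of any P-value procedure in the two models satisfy*
$$\rho_n^{(1)}\ge\Delta\big\{1-(\rho_n^{(0)}/\Delta)^{1/2}e^{n\chi^2/2}\big\}. \tag{16}$$
*In particular, the larger regret is at least $\Delta/4$ if $n\chi^2\le1/2$.*

PROOF. Let $Y$ be the average of $1-\delta_n(u)$ over $A$. By (5), $\rho_n^{(0)}\ge\Delta E_0Y$ and $\rho_n^{(1)}\ge\Delta(1-E_1Y)$. Since $0\le Y\le1$, the Schwarz inequality gives $(E_1Y)^2\le(1+\chi^2)^nE_0Y$. This proves (16). The last claim follows from $1-e^{1/4}/2>1/4$. ∎

**4. Asymptotic optimality.** The first theorem needs neither continuity nor boundedness of $h$.

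THEOREM 1. *In every model with $E|\Lambda|<\infty$, the tests with levels $t_n$ and $t_n^*$ satisfy $\rho_n\to0$.*

PROOF. By Lemma 1, $D$ is bounded and continuous on $[0,1]$. By (6), it suffices to show that both levels tend to $t_0$ in probability.

Let $\varepsilon>0$ satisfy $t_0+2\varepsilon<1$. For large $n$, one of the $k$ cells lies in $[t_0,t_0+\varepsilon]$. By Lemma 2 with $M=1$, the probability that cell $J$ lies to the right of $t_0+2\varepsilon$ is at most
$$k\exp\big\{-(n/k)[g(t_0+2\varepsilon)^{1/2}-g(t_0+\varepsilon)^{1/2}]^2\big\}\to0.$$
By Lemma 3(a), for large $n$ no point of $T_n$ exceeds $t_0+2\varepsilon$ on $E_n$. The left side is symmetric. ∎

Now let $\ell$ be any real function with the same sign as $\lambda-c$, and let a wrong decision cost $|\ell(\lambda)|$. In the notation (1), Case II of [7] is $\ell(\lambda)=b(e^{-c}-e^{-\lambda})$, with the names of the hypotheses exchanged. Another example is linear loss with different slopes on the two sides of $c$.

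THEOREM 2. *Suppose that $\ell(\lambda)/(\lambda-c)$ is not constant on $\lambda\ne c$. Then there are two models, with analytic $h$ and priors having at most three atoms, in which the sum of the two regrets is bounded below by a positive constant. The constant is the same for every P-value procedure and every $n$.*

PROOF. There are $\lambda_1=c-a_1<c<\lambda_2=c+a_2$ for which the positive numbers $b_i=\ell(\lambda_i)/(\lambda_i-c)$ differ. Put
$$V(x)=\frac{a_2e^{a_1x}+a_1e^{-a_2x}}{a_1+a_2},\qquad \zeta(x)=\operatorname{sgn}(x)\{V(x)-1\}^{1/2}.$$
We have $V(0)=1$, $V'(0)=0$ and $V''>0$. Hence $\zeta$ is an analytic bijection of the line with $\zeta'>0$. The same is true of $\psi=\zeta^{-1}(\sqrt2\,\zeta)$. The map $\psi$ fixes only $0$, and
$$\tfrac12\{1+V(\psi(x))\}=V(x). \tag{17}$$

Let $Y$ be standard normal with distribution function $\Phi$, and put $Z=EV(Y)$. In the first model, $f_c$ is the density of $Y$ and $R=V/Z$. In the second, $f_c$ is the density of $\psi(Y)$ and $R=(1+V)/(2Z)$. By (17), both have $\int Rf_c=1$, and both have the P-value density $g=V(\Phi^{-1})/Z$. The first prior has atoms at $\lambda_1$ and $\lambda_2$, and the second has a further atom at $c$.

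For the present loss, (5) holds with $bs$ replaced by $S\circ Q$ and $t_0$ by its zero, where
$$S(x)=-\int\ell(\lambda)e^{-(\lambda-c)x}d\mu(\lambda).$$
In both models $S$ is a positive multiple of $b_1e^{a_1x}-b_2e^{-a_2x}$, whose zero $x^*$ is not $0$. So the Bayes levels $\Phi(x^*)$ and $\Phi(\psi^{-1}(x^*))$ differ.

Between these levels the Bayes rules disagree, while $E\delta_n(u)$ is the same in both models. The sum of the regrets is therefore at least the integral, over that interval, of the smaller of the two functions $|S\circ Q|$. This is positive. ∎

**5. Convergence rate theorems.** The first bound holds for every $n\ge2$ and places no condition on the prior.

THEOREM 3. *In every model with $B<\infty$, the test with level $t_n$ satisfies*
$$\rho_n\le bB\big\{45/k+96(k/n)^{1/2}+2ke^{-n/k}\big\}. \tag{18}$$
*Both $t_n$ and $t_n^*$ satisfy $\rho_n\le CbBn^{-1/3}$, with an absolute constant $C$.*

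PROOF. Let $a_j=(j-1)/k$ be the left endpoint of cell $j$, and $p_j$ its probability. Let $j_0$ be the least integer with $a_{j_0}\ge t_0$, and write $a_{j_0}=t_0+\theta/k$ with $0\le\theta<1$. We claim that, when $t_n>t_0$,
$$D(t_n)\le D(a_J)1\{J>j_0\}+45B/k. \tag{19}$$
If $J>k/2$, then $t_n=a_{J-1}$, so $J>j_0$ and $D(t_n)\le D(a_J)$.

If $J\le k/2$, then $t_0<t_n=a_J+2/k\le5/8$. For $u>5/8$, (11) gives $Bg(u)\ge D(u)\ge s(5/8)(u-5/8)$. Integration yields $s(5/8)\le128B/9<15B$. Thus $D$ has slope at most $15B$ on $[t_0,t_n]$. This gives (19) when $J>j_0$. It also gives (19) when $J\le j_0$, since then $t_n<t_0+3/k$.

It remains to bound $\sum_{j>j_0}D(a_j)\Pr\{J=j\}$.

First take the cells with $p_j\ge4/k$. Some cell has probability at most $1/k$, so Lemma 2 gives $\Pr\{J=j\}\le e^{-n/k}$. By (11), $D(a_j)\le Bg(a_j)\le Bkp_j$. These cells contribute at most $Bke^{-n/k}$ in all.

Next let $j=j_0+d$ with $d\ge1$ and $p_j<4/k$. Put $M=\lceil d/2\rceil$ and $i=j_0+M-1$. Since $D$ is convex and vanishes at $t_0$,
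$$D(a_i)\le\frac{M-1+\theta}{d+\theta}D(a_j)\le\frac M{d+1}D(a_j)\le\tfrac12D(a_j).$$
By (11) and convexity again,
$$p_j-p_i\ge\frac1B\int_0^{1/k}\{D(a_j+v)-D(a_i+v)\}\,dv\ge\frac{D(a_j)}{2Bk}.$$
Since $p_j^{1/2}+p_i^{1/2}\le4k^{-1/2}$, it follows that
$$n^{1/2}(p_j^{1/2}-p_i^{1/2})\ge y_d,\qquad\text{where }y_d=\frac{(n/k)^{1/2}D(a_{j_0+d})}{8B}.$$
Apply Lemma 2 with $S=\{j_0,\dots,i\}$ and $q=p_i$, noting that $1/M\le3/(d+1)$. These cells contribute at most
$$24B(k/n)^{1/2}\sum_{d=1}^{k-j_0}\frac{y_de^{-y_d^2}}{d+1}. \tag{20}$$

By convexity $y_d/(d+\theta)$ is nondecreasing, and hence so is $y_d/(d+1)$. Let $d^*$ be the number of indices $d$ with $y_d\le1$. Each of the first $d^*$ terms of the sum is at most $1/(d^*+1)$. For $d>d^*$ we have $y_d\ge(d+1)/(d^*+2)$. Since $ye^{-y^2}\le1/(ey)$, the remaining terms total at most
$$\sum_{d>d^*}\frac{d^*+2}{e(d+1)^2}\le\frac{d^*+2}{e(d^*+1)}<1.$$
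Thus (20) is at most $48B(k/n)^{1/2}$. The disjoint event $t_n<t_0$ is treated symmetrically, and (18) follows. Since $n^{1/3}\le k\le8n^{1/3}$, the bound $CbBn^{-1/3}$ holds for $t_n$.

For the refined level, $D(t_n^*)\le D(t_n)+\max_{T_n}D$, an empty maximum being zero. On $E_n$, if $t\in T_n$ and $t>t_0$, then convexity, (11) and Lemma 3(a) give
$$D(t)\le D(t+2/m)-D(t_0+2/m)\le CBe_n.$$
The same bound holds for $t<t_0$. Off $E_n$ we have $\max_{T_n}D\le Bm$ by (11), because $T_n\subset[3/m,1-3/m]$. Hence $E\max_{T_n}D\le CBn^{-1/3}$ with $C$ absolute. ∎

The refined level also takes advantage of any smoothness that $h$ has near the critical point. Put
$$\gamma_r=\frac{2r+2}{2r+5}.$$

THEOREM 4. *Suppose that $0<t_0<1$, and that $B<\infty$ or $E|\Lambda|<\infty$. The test with level $t_n^*$ has the following rates.*

(a) *If $h$ is continuous near $x_0$, then $\rho_n=O(n^{-2/5}\log n)$.*

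(b) *If $h$ is of class $C^r$ near $x_0$, with $r>0$, then $\rho_n=O((\log n/n)^{\gamma_r})$.*

(c) *If $h$ is analytic near $x_0$, then $\rho_n=O(n^{-1}(\log n)^{4+\varepsilon})$ for every $\varepsilon>0$.*

PROOF. The level $t_n^*$ is always at distance at least $\min(2/k,3/m)$ from $0$ and $1$. By Lemma 1, $D(t_n^*)\le Cn^{1/3}$. Events of probability $O(n^{-2})$ may therefore be ignored. Part (a) now follows from Lemma 3(b) and (12).

For (b) and (c) we choose $w^*\in W_n$, tending to zero, so that for large $n$ the right side of (14) is at most $\tau(w)/4$ for all $w\le w^*$.

In case (b), that right side is $Cw^{r+1}$. We take the largest element of $W_n$ not exceeding a small constant multiple of $(\log n/n)^{1/(2r+5)}$.

In case (c), put $\nu=\lceil\log n\rceil$ and take the largest element not exceeding $a/(eC_\varepsilon\nu^{1+\varepsilon})$. By (9), the right side of (14) is then at most $C/(nw)$, which is small enough.

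In both cases $e_n^{1/2}=o(w^*)$.

Consider pairs $(t,w)$ with $t$ a grid point, $w\in W_n$ and $|t-t_0|\le w\le w^*$. As the minimum of a density on $(0,1)$, $g(t_0)$ is at most $1$, so $g\le3/2$ near $t_0$. Since $K'$ decreases rapidly, for large $n$
$$EK'\big((t-U)/w\big)^2\le2w\|K'\|_2^2.$$
Put $y=w^2\tau(w)/4=5\|K'\|_2(w\log n/n)^{1/2}$. This is $o(w)$ uniformly on $W_n$. Bernstein's inequality gives, for large $n$,
$$\Pr\{|g'_{n,w}(t)-Eg'_{n,w}(t)|>\tau(w)/4\}\le2\exp\Big\{-\frac{ny^2}{4w\|K'\|_2^2+\frac43\|K'\|_\infty y}\Big\}\le2n^{-5}.$$
There are $O(n\log n)$ pairs. We may therefore assume that $E_n$ occurs and that, for all of them,
$$|g'_{n,w}(t)-P'(t-t_0)|\le\tau(w)/2. \tag{21}$$

Let $t'\in T_n$ be a grid point nearest to $t_0$. By (13), $|P'(t'-t_0)|\le C/n\le\tau(w)/2$ for all $w\in W_n$. So (21) gives $\hat w(t')\ge w^*$, and consequently $\hat w(t_n^*)\ge w^*$.

By Lemma 3(b), $|t_n^*-t_0|\le w^*$. Applying (21) to the pair $(t_n^*,w^*)$ gives $|P'(t_n^*-t_0)|\le\frac32\tau(w^*)$. By (12) and (13),
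$$D(t_n^*)\le C\tau(w^*)^2\le\frac{C\log n}{n(w^*)^3}.$$
This proves (b). It proves (c) with $3\varepsilon$ in place of $\varepsilon$, which is enough. ∎

The usual squared-error rate for the mode of a density of class $C^{r+1}$ is $n^{-2r/(2r+3)}$; see [15]. The improvement to $\gamma_r$ comes from the extra order of smoothness in Lemma 4.

**6. Lower bounds.** We first show that the order of the bound in Theorem 3 cannot be improved, even by a statistician who knows the family.

THEOREM 5. *Let $f_\lambda(x)=\lambda e^{-\lambda x}$ for $x>0$, so that $B=c$. Every empirical Bayes procedure satisfies $\sup_G\rho_n\ge bBn^{-1/3}/100$.*

PROOF. By a change of scale take $c=1$. Since $U=1-e^{-X}$, every procedure for this family can be written as a P-value procedure.

For $L\ge4$ put $p=4/L^2$. Let $G_0$ be the point mass at $1/2$, and obtain $G_1$ by moving mass $p$ to $L$. On $0<x<1/L$,
$$\alpha_0(x)=-\tfrac14e^{-x/2}\le-\tfrac15,\qquad \alpha_1(x)\ge pL(L-1)e^{-1}-\tfrac14\ge\tfrac15.$$
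Since $f_c\le1$, we have $s_0\ge1/5$ and $s_1\le-1/5$ on an interval of length $1-e^{-1/L}\ge4/(5L)$. Moreover,
$$\chi^2\le p^2\int f_L^2/f_{1/2}\le2p^2L=32/L^3.$$
Apply Lemma 5 with $\Delta=4b/(25L)$ and $L=4n^{1/3}$. ∎

The same pair shows that the condition $0<t_0<1$ cannot be dropped from Theorem 4. The prior $G_0$ has $t_0=0$. Suppose that a procedure has regret $o(n^{-1/3})$ at $G_0$. Then (16), with $L=\varepsilon n^{1/3}$ and $\varepsilon$ arbitrarily small, shows that $n^{1/3}\sup_G\rho_n\to\infty$. Such a procedure cannot have the uniform bound of Theorem 3.

We turn to the exponent $\gamma_r$. Fix a model satisfying the hypotheses of Theorem 4(b). Let $H\subset I$ be a compact interval, with center $x_0$, on which $h$ is of class $C^r$. Fix $0<\varepsilon\le\frac12\min_Hf_c$. Let $\mathscr F$ be the set of functions $\varphi$ on the line that vanish outside $H$ and satisfy $\int\varphi=0$ and $\|\varphi\|_r\le\varepsilon$.

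To each $\varphi\in\mathscr F$ associate the model in which $f_c$ and $R$ are replaced by
$$f_c+\varphi\quad\text{and}\quad R/Z_\varphi,\qquad\text{where } Z_\varphi=\int R\,(f_c+\varphi)\in[\tfrac12,\tfrac32].$$
Write $\rho_n(\varphi)$ for the regret in this model.

All these models have critical point $x_0$, and Theorem 4(b) holds uniformly over them. Indeed, the local constants in its proof depend only on $R$, on $H$, on a lower bound for the density on $H$, and on an upper bound for its $C^r$ norm there. The global quantities $B$ and $\int|s|$ are at most tripled.

THEOREM 6. *Every P-value procedure has the following properties.*

(a) $\liminf_n n^{\gamma_r}\sup_{\mathscr F}\rho_n(\varphi)>0$.

(b) *There is a single $\varphi\in\mathscr F$ for which $\rho_n(\varphi)$ is not $O(n^{-\gamma})$ for any $\gamma>\gamma_r$.*

(c) *If $\rho_n(0)=O(n^{-\gamma})$ for some $\gamma>\gamma_r$, then $\liminf_n(n/\log n)^{\gamma_r}\sup_{\mathscr F}\rho_n(\varphi)>0$.*

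PROOF. Let $\varphi_0\in\mathscr F$ have $\|\varphi_0\|_r<\varepsilon$. Let $\psi$ be infinitely differentiable, with support in $[-1,1]$ and $\psi(0)=1$. For a small fixed $a>0$ and all small $w>0$, the function
$$\varphi_1(x)=\varphi_0(x)+aw^r\psi'\big((x-x_0)/w\big)$$
belongs to $\mathscr F$. The distribution functions at $\lambda=c$ in the two models satisfy
$$F_1(x)=F_0(x)+aw^{r+1}\psi\big((x-x_0)/w\big).$$
Thus the Bayes levels $F_0(x_0)$ and $F_1(x_0)$ differ by $aw^{r+1}$. By (12), Lemma 5 applies on the middle third of the interval between them, with $\Delta\asymp w^{2r+2}$.

The quantile functions $Q_0$ and $Q_1$ agree outside an interval of length $O(w)$. On that interval they differ by $O(w^{r+1})$ and take values in $[x_0-w,x_0+w]$, where $R'=O(w)$. Hence $R\circ Q_1-R\circ Q_0=O(w^{r+2})$ there, and $Z_{\varphi_1}-Z_{\varphi_0}=O(w^{r+3})$. Now
$$g_1-g_0=\frac{R\circ Q_1-R\circ Q_0}{Z_{\varphi_1}}+g_0\Big(\frac{Z_{\varphi_0}}{Z_{\varphi_1}}-1\Big),$$
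and $g_0$ is bounded below. Therefore $\chi^2\le Cw^{2r+5}$.

Take $w$ to be a small constant multiple of $n^{-1/(2r+5)}$. Lemma 5 gives, for large $n$,
$$\max\{\rho_n(\varphi_0),\rho_n(\varphi_1)\}\ge n^{-\gamma_r}/C. \tag{22}$$
This proves (a).

For (c), take $\varphi_0=0$. Let $w$ be a constant multiple of $(\log n/n)^{1/(2r+5)}$, so small that $e^{n\chi^2}\le n^{(\gamma-\gamma_r)/2}$. Since $\rho_n(0)/\Delta=O(n^{\gamma_r-\gamma})$, (16) gives $\rho_n(\varphi_1)\ge\Delta/2$ for large $n$, as required.

For (b), note that $\mathscr F$ is compact in the supremum norm. If a sequence in $\mathscr F$ converges uniformly, the corresponding $Q$, $s$, $g$ and $t_0$ converge pointwise. By Scheffé's theorem $g$ converges in $L_1$, so $E\delta_n(u)$ converges for each $u$. By (5) and Fatou's lemma, $\rho_n(\cdot)$ is lower semicontinuous. The sets
$$\mathscr F_N=\{\varphi\in\mathscr F:\ \rho_n(\varphi)\le Nn^{-\gamma_r-1/N}\text{ for all }n\ge N\}$$
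are therefore closed.

If (b) failed, these sets would cover $\mathscr F$, and by Baire's theorem some $\mathscr F_N$ would have a relative interior point $\varphi_0$. Multiplying by a constant slightly less than $1$, we may assume that $\|\varphi_0\|_r<\varepsilon$. The functions $\varphi_1$ in (22) converge uniformly to $\varphi_0$, so they lie in $\mathscr F_N$ for large $n$. This contradicts (22). ∎

If the central model has analytic $h$, then $t_n^*$ satisfies the hypothesis of (c). Its maximum regret over $\mathscr F$ is then of exact order $(\log n/n)^{\gamma_r}$, for every $r>0$.

**7. Examples with rate close to $O(n^{-1})$.** The same procedure $t_n^*$ serves both examples of [7], without being told which one is at hand. In each, $h$ is analytic and $B$ is finite, so only the condition $0<t_0<1$ needs checking.

EXAMPLE 1 (Negative exponential). Here $B=c$ and $\alpha(0+)=E\Lambda(\Lambda-c)$, which may be $+\infty$. Also $R'$ is eventually positive exactly when $G$ has mass below $c$. Theorems 3 and 4 give the following.

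COROLLARY 4.1. *In the negative exponential family, $t_n^*$ has $\rho_n\le Cbc\,n^{-1/3}$ for every prior, with $C$ absolute. If $\Pr\{\Lambda<c\}>0$ and $E\Lambda(\Lambda-c)>0$, then $\rho_n=O(n^{-1}(\log n)^{4+\varepsilon})$ for every $\varepsilon>0$.*

For the gamma prior with density proportional to $\lambda^te^{-a\lambda}$, the condition is $ac<2+t$. For this prior, Corollary 3.3 of [7] gives exponents below $(1+t)/(2+t)$.

EXAMPLE 2 (Normal with unit variance). Here $B=(2\pi)^{-1/2}$. The function $R$ tends to infinity in both directions exactly when $G$ has mass on both sides of $c$.

COROLLARY 4.2. *In the normal family, $t_n^*$ has $\rho_n\le Cbn^{-1/3}$ for every prior, with $C$ absolute. If the prior has mass on both sides of $c$, then $\rho_n=O(n^{-1}(\log n)^{4+\varepsilon})$ for every $\varepsilon>0$.*

Neither corollary requires any moment of the prior to be finite.

**8. Concluding remarks.** With $h$ known, the two cases of [7] lead to parallel theorems. With P-values alone they separate completely. In Case I the Bayes level is the minimizer of the likelihood ratio $f/f_c$, and that minimizer can be recognized after any increasing transformation of the observation. Theorem 2 shows that no other loss has a Bayes level that is always determined by the P-value distribution.

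The smoothness of $h$ also takes on a different role. A statistician who knows $h$ can work with the analytic function $f/h$. For one who sees only P-values, the smoothness of $h$ near the critical point determines the best exponent, by Theorems 4 and 6.

We have not shown that the powers of $\log n$ in parts (a) and (c) of Theorem 4 are best possible, and the constants in (18) have not been optimized. All our results assume exact P-values. P-values estimated from a control sample would need a separate analysis.
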